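# Finding the Skeletons of High-Dimensional Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The CW complex hypothesis (Wang & Wang, 2024) asserts that data put positive mass on lower dimensional skeletons attached to larger cells. It leaves open how to separate these components efficiently, since methods based on neighborhoods need exponentially many samples in the intrinsic dimension. We give a polynomial-time algorithm for distributions with a bounded Poincaré constant, a class that contains the output of every generator with a bounded Lipschitz constant. It recovers exactly all well-conditioned skeletons of constant mass defined by equations of bounded degree. They may be curved, nested or intersecting, and of any dimension. The proof rests on an invariance principle that needs no independence: every low-degree polynomial of the data is approximately a function of a few members of one computable list and of independent Gaussian variables. As an application, worst-case well-conditioned polynomial flows with rectified latent variables can be learned in polynomial time.

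## 1. Introduction

The manifold hypothesis models a dataset by one submanifold of $\mathbb R^D$. Brown et al. (2023) allowed a disjoint union of manifolds. Wang & Wang (2024) gave evidence that the dimension varies even within a connected component, for instance because a feature can be absent or hidden. They proposed that the data distribution is a sum of measures on the cells of a CW complex, and argued that this mixture of dimensions hinders diffusion models. In their experiment, training on the components separately removes the difficulty. Those components were known by construction, and the paper closes by proposing efficient clustering of the components as the next step.

High dimension makes this step difficult. Suppose half of the data fill a region of $\mathbb R^D$ and the other half lie on a curved hypersurface bounding it. With polynomially many samples, no two points are close enough to reveal a tangent space. No polynomial vanishes on all the data, and a random subset large enough to determine the hypersurface almost never lies on it.

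We show that the skeletons can nevertheless be found, under a quantitative form of connectedness. Our contributions are the following.

1. In Section 2, we prove an invariance principle for polynomials under any distribution that satisfies a Poincaré inequality. All behavior that Gaussian polynomials do not explain is carried by a list of polynomial size, which can be computed from samples.

2. In Section 3.1, we deduce that the sets on which low-degree polynomials nearly vanish can all be approximated by members of one polynomial-size family.

3. In Section 3.2, we recover the exact equations of all well-conditioned skeletons in polynomial time. This clusters the cells that they separate, of which there may be exponentially many.

4. In Section 4, we use the skeletons to learn a class of nonlinear generators with worst-case weights.

**Comparison with past literature** Stratification learning has mostly used local information (Bendich et al., 2012; Aamari & Berenfeld, 2024; Martinez et al., 2026). These methods allow non-algebraic strata, but their guarantees need a sample size exponential in the intrinsic dimension. Algebraic methods (Vidal et al., 2005; Livni et al., 2013) start from polynomials that vanish on the whole dataset.

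For flat skeletons the problem is robust subspace recovery. Hardt & Moitra (2013) find a $d$-dimensional subspace containing more than a fraction $d/D$ of the points, and prove conditional hardness below that threshold for arbitrary point sets. For a hyperplane the threshold is $1-1/D$. Smaller fractions can be handled when the inliers admit suitable sum-of-squares certificates (Bakshi & Kothari, 2021). Bakshi et al. (2024) cluster spectrally separated mixtures in quasi-polynomial time, for components that are affine images of nearly independent coordinates. To our knowledge, no polynomial-time guarantee under a Poincaré inequality was available for curved skeletons.

The closest structural results are the invariance principle of Mossel et al. (2010), the central limit theorem of Nualart & Peccati (2005), and the decompositions of Kane (2017) and De & Servedio (2014). All of them start from independent coordinates. We borrow the idea of splitting a polynomial into factors with small tensor flattenings. In our setting no coordinates are distinguished, and the non-Gaussian variables are themselves unknown polynomials.

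Several other tools are borrowed. Iterated Poincaré inequalities for polynomials appear in Kothari & Steinhardt (2017) and Li & Liu (2022), and expansions in averaged derivatives in Diakonikolas et al. (2026). Our random contractions combine an idea of Ma et al. (2016) with the Gaussian-shift proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Bounding a tensor network by orienting it follows Mingo & Speicher (2012).

## 2. Polynomials of data under a Poincaré inequality

### 2.1. Setting

Let $X$ have distribution $\nu$ on $\mathbb R^D$, with $D\ge2$. Fix a degree $r\ge1$ and a constant $K\ge1$.

**Hypothesis 2.1.** *For every $C^1$ function $f$,*
$$\operatorname{Var}f(X)\le K\,\mathbb E|\nabla f(X)|^2. \tag{1}$$

This holds when $X$ is a $\sqrt K$-Lipschitz function of a standard Gaussian vector, or of a uniform point of $[-1,1]^k$, in any latent dimension. It allows mass on skeletons. For example, the coordinatewise ReLU of a Gaussian vector satisfies (1) with $K=1$ and charges all $2^D$ faces of the orthant.

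Write $|A|$ for the Euclidean norm of a tensor and $\mathcal P_r$ for the polynomials on $\mathbb R^D$ of degree at most $r$.

**Definition 2.2.** *The norm of a polynomial $p$ is given by*
$$\|p\|^2=\sum_{j\ge0}\Big|\frac1{j!}\,\mathbb E\nabla^jp(X)\Big|^2. \tag{2}$$

For instance, $v\cdot(x-\mathbb EX)$ has norm $|v|$. Up to constants independent of $D$, this is the Sobolev norm of $p$ with respect to $\nu$ (Lemma A.1).

An algorithm is called **efficient** if it uses at most $D^C$ independent samples and operations, where $C$ depends only on the fixed parameters of the statement. Algorithms may be randomized. We use real arithmetic, and count singular value decomposition and linear programming as polynomial-time operations.

### 2.2. An invariance principle without independence

Let $\gamma$ denote a standard Gaussian measure and $W_2$ the quadratic Wasserstein distance. The height of a reduced fraction $a/b$ is $\max(|a|,|b|)$.

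**Theorem 2.3.** *Fix $r$, $K$, $\varepsilon>0$ and a function $\omega:\mathbb N\to(0,1]$. There are a constant $T$ and an efficient algorithm which, under Hypothesis 2.1, outputs a list $\mathcal L\subset\mathcal P_r$ having the following property with probability at least $0.99$.*

*For every $p\in\mathcal P_r$ with $\|p\|\le1$, there are an integer $s\le T$ and*

- *a tuple $u$ of at most $s$ members of $\mathcal L$, each of $L^2(\nu)$ norm at most $s$,*
- *a tuple $g$ of at most $s$ members of $\mathcal P_r$,*
- *a polynomial $h$ of degree at most $r$, with rational coefficients of height at most $s$,*

*such that*
$$\|p-h(u,g)\|_{L^2(\nu)}\le\varepsilon, \tag{3}$$
$$W_2\big(\operatorname{Law}(u(X),g(X)),\ \operatorname{Law}(u(X))\otimes\gamma\big)\le\omega(s). \tag{4}$$

A net for the unit ball of $\mathcal P_r$ has exponential size, yet one list of polynomial size serves every $p$. Its members play the role that influential coordinates play for product measures.

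The case $r>1$ does not follow from the linear case by treating monomials as new coordinates. That lifting destroys (1). Moreover, even for Gaussian data, the lifted linear form $(v\cdot x)^2$ is far from Gaussian for every unit vector $v$.

The proof, given in Appendix A, has three steps. Every polynomial is approximated using factors that have no significant product component. The higher cumulants of such factors reduce to a single tensor with bounded flattenings. Finally, the directions that this tensor detects can be enumerated by random contraction.

## 3. Recovery of skeletons

### 3.1. Listing the sets where data concentrate

The first consequence needs no assumption beyond Hypothesis 2.1. It also covers data that lie near a skeleton without lying on it.

**Theorem 3.1.** *Fix $r$, $K$ and $\varepsilon\in(0,1)$. There are $\delta=\delta(r,\varepsilon)>0$ and an efficient algorithm which, under Hypothesis 2.1, outputs a family $\mathcal F$ of sets, each given by one polynomial inequality. With probability at least $0.99$, for every $p\in\mathcal P_r$ with $\|p\|\le1$ there is $S\in\mathcal F$ with*
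$$\nu\big(\{|p|\le\delta\}\setminus S\big)\le\varepsilon,\qquad \nu\big(S\setminus\{|p|\le\varepsilon\}\big)\le\varepsilon. \tag{5}$$

A nonzero Gaussian polynomial is rarely close to zero, relative to its own size. So whether $h(u,g)$ nearly vanishes is essentially decided by $u$. The details are in Appendix B.1.

### 3.2. Exact equations and clustering

For an algebraic set $V$, let $I_V\subset\mathcal P_r$ consist of the polynomials that vanish $\nu$-almost everywhere on $V$.

**Definition 3.2.** *The set $V$ is an **$(r,K)$-skeleton** of $\nu$ if:*

*(i) $\nu(V)\ge1/K$, and $V$ is the common zero set of $I_V$;*

*(ii) some $p\in I_V$ with $\|p\|\le1$ satisfies $\nu(\{|p|\le t\}\setminus V)\le Kt^{1/K}$ for all $t>0$;*

*(iii) every $q\in\mathcal P_r$ satisfies $\min_{q'\in I_V}\|q-q'\|\le K\|q\mathbf 1_V\|_{L^2(\nu)}$.*

**Summary of Definition 3.2.** *The skeleton carries a fixed share of the data, little of the remaining data nearly satisfies its equations, and fitting those equations would be well conditioned if we knew which samples lie on it.*

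**Theorem 3.3.** *Fix $r$ and $K$. There is an efficient algorithm which, under Hypothesis 2.1, outputs a list of subspaces of $\mathcal P_r$ such that, with probability at least $0.9$:*

1. *the list contains $I_V$ for every $(r,K)$-skeleton $V$;*
2. *the common zero set of each listed subspace has mass at least $1/(4K)$.*

The algorithm is not told the number of skeletons, their dimensions or their incidences. Label each point by the collection of listed zero sets that contain it.

**Corollary 3.4.** *Suppose also that $\nu=\sum_C\nu_C$, where each $\nu_C$ is absolutely continuous on a connected real analytic cell $C$. Then the label is $\nu_C$-almost everywhere constant on each cell. On the event in Theorem 3.3, two cells receive different labels whenever some $(r,K)$-skeleton contains exactly one of them.*

Both statements are proved in Appendix B.2. Only the separating skeletons need constant mass. Individual cells may have exponentially small mass.

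The exponent in the running time must depend on $K$. For the rectified Gaussian vector and any fixed $j$, all $\binom Dj$ coordinate subspaces of codimension $j$ are $(1,K)$-skeletons once $K$ is large enough in terms of $j$.

## 4. Consequences for deep generative models

### 4.1. Generators with arbitrary weights

Theorems 2.3, 3.1 and 3.3 apply to every network with a bounded Lipschitz constant and Gaussian input, whatever its depth, widths and activation. If $F$ is a known feature map with a bounded Lipschitz constant, then $(X,F(X))$ again satisfies a Poincaré inequality. The theorems therefore also cover skeletons defined by polynomial equations in those features.

### 4.2. Learning polynomial flows from their skeletons

Consider a model in which every feature may be absent. Let $\xi$ be uniform on $[-1,1]^D$, and put
$$H=\operatorname{ReLU}(\xi),\qquad X=\Phi(H). \tag{6}$$
Here $\Phi$ is an unknown bijection of $\mathbb R^D$, and both $\Phi$ and $\Psi=\Phi^{-1}$ are polynomial maps of degree at most $r$. The data occupy $2^D$ curved cells, of every dimension from $0$ to $D$.

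Call $\Phi$ **$K$-conditioned** if:

- $\Phi$ is $K$-Lipschitz on $[0,1]^D$;
- $|\nabla^j(v\cdot\Psi)|\le K$ on $\Phi([0,1]^D)$, for all unit vectors $v$ and all $j\ge1$;
- $|\nabla^{d_i}\Psi_i|\ge1/K$ for each $i$, where $d_i=\deg\Psi_i$.

For example, compose boundedly many polynomial coupling layers $(x',x'')\mapsto(x',x''+Q(x'))$ of bounded degree, coefficients, fan-in and fan-out, and then apply any rotation. The first two conditions hold automatically. The third rules out nearly vanishing leading terms.

**Theorem 4.1.** *Fix $r$, $K$ and $a>0$. There is an efficient algorithm which, for every $K$-conditioned $\Phi$, takes samples from (6) and with probability at least $0.8$ returns the polynomials $c_1\Psi_1,\dots,c_D\Psi_D$ in some order, where $|c_i-1|\le D^{-a}$. In particular, it determines the cell of almost every data point and the dimension of that cell exactly.*

The proof is in Appendix C. Earlier efficient algorithms cover one-layer ReLU generators (Wu et al., 2019) and polynomial generators with smoothed weights and many more outputs than latent variables (Chen et al., 2023). Unrestricted shallow ReLU generators are hard for statistical query algorithms (Chen et al., 2022).

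Mass on skeletons is essential here. With latent variables that have a density, the unmixing map is in general not even identifiable (Hyvärinen & Pajunen, 1999). Sparsity is known to help identifiability (Xu et al., 2024), and Theorem 4.1 shows that it can also make nonlinear unmixing tractable.

## 5. Conclusions, limitations and future directions

Under a Poincaré inequality, well-conditioned algebraic skeletons can be recovered without exponential dependence on any dimension. The mixture of dimensions that may hinder a diffusion model also carries information that another algorithm can use.

The result is theoretical. The exponents come from a compactness argument, so they are not explicit and may be very large. We assume that $r$ and $K$ do not grow with $D$, and we have not tested this on natural images. Exact recovery needs noiseless samples, although Theorem 3.1 does not. Explicit exponents and non-algebraic skeletons are the main questions left open.

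## References

Aamari, E. and Berenfeld, C. A theory of stratification learning. arXiv:2405.20066, 2024.

Bakshi, A. and Kothari, P. K. List-decodable subspace recovery: Dimension independent error in polynomial time. *SODA*, 2021.

Bakshi, A., Kothari, P. K., Rajendran, G., Tulsiani, M., and Vijayaraghavan, A. Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084, 2024.

Beauzamy, B., Bombieri, E., Enflo, P., and Montgomery, H. L. Products of polynomials in many variables. *J. Number Theory*, 36, 1990.

Bendich, P., Wang, B., and Mukherjee, S. Local homology transfer and stratification learning. *SODA*, 2012.

Brown, B. C. A., Caterini, A. L., Ross, B. L., Cresswell, J. C., and Loaiza-Ganem, G. Verifying the union of manifolds hypothesis for image data. *ICLR*, 2023.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

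Chen, S., Li, J., and Li, Y. Learning (very) simple generative models is hard. arXiv:2205.16003, 2022.

Chen, S., Li, J., Li, Y., and Zhang, A. R. Learning polynomial transformations via generalized tensor decompositions. *STOC*, 2023.

De, A. and Servedio, R. A. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

Diakonikolas, I., Kane, D. M., and Ma, M. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

Giraitis, L. and Surgailis, D. Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser, 1986.

Gromov, M. and Milman, V. D. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105, 1983.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

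Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

Kane, D. M. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.*, 45, 2017.

Kothari, P. K. and Steinhardt, J. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, J. and Liu, A. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

Livni, R. et al. Vanishing component analysis. *ICML*, 2013.

Ma, T., Shi, J., and Steurer, D. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

Martinez, R., Tang, R., and Lin, L. A deep generative approach to stratified learning. arXiv:2604.10650, 2026.

Mingo, J. A. and Speicher, R. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 262, 2012.

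Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171, 2010.

Nualart, D. and Peccati, G. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 33, 2005.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Vidal, R., Ma, Y., and Sastry, S. Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.*, 27, 2005.

Wang, Y. and Wang, Z. CW complex hypothesis for image data. *ICML*, PMLR 235, 2024.

Wu, S., Dimakis, A. G., and Sanghavi, S. Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812, 2019.

Xu, D. et al. A sparsity principle for partially observable causal representation learning. *ICML*, 2024.

## A. Supplemental materials for Section 2

Constants $C,c>0$ may depend on $K$ and on the degrees, orders and exponents involved. They never depend on $D$ or $\nu$.

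### A.1. Appell polynomials and cumulants

A Poincaré inequality gives Lipschitz functions an exponential moment (Gromov & Milman, 1983). Hence $\Lambda(z)=\log\mathbb Ee^{z\cdot X}$ is analytic near $0$. Define the cumulant tensors and Appell polynomials by
$$\kappa_j=\nabla^j\Lambda(0),\qquad p_A(x)=\Big\langle A,\ \nabla_z^j\,e^{z\cdot x-\Lambda(z)}\big|_{z=0}\Big\rangle,\qquad A\in(\mathbb R^D)^{\otimes j}.$$
The polynomial $p_A$ depends only on the symmetrization $\operatorname{sym}A$. Its degree $j$ part is $\langle A,x^{\otimes j}\rangle$, and its mean is zero if $j\ge1$. For symmetric $A$ with slices $A_i$, we have $\partial_ip_A=jp_{A_i}$. It follows that
$$p=\sum_jp_{\mathbb E\nabla^jp/j!}\quad\text{for every polynomial }p,\qquad \|p_A\|=|\operatorname{sym}A|.$$

**Lemma A.1.** *For polynomials of bounded degree, $l\ge0$ and $1\le q<\infty$,*
$$\|\nabla^lp\|_{L^q(\nu)}\le C\|p\|,\qquad \|pp'\|\le C\|p\|\,\|p'\|.$$

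*Proof.* Let $F$ be a tensor-valued polynomial. Applying (1) to its entries gives $\|F\|_{L^2}^2\le|\mathbb EF|^2+K\|\nabla F\|_{L^2}^2$. For a power of two $q\ge4$, apply (1) to $|F|^{q/2}$ and use Hölder's inequality to get
$$\|F\|_{L^q}^2\le\|F\|_{L^{q/2}}^2+\tfrac14Kq^2\|\nabla F\|_{L^q}^2.$$
Thus $\|F\|_{L^q}\le|\mathbb EF|+C\|\nabla F\|_{L^q}$ for these $q$. Downward induction on $l$ proves the first claim. The second follows from the first, the Leibniz rule and Cauchy–Schwarz. □

Given tensors $A_1,\dots,A_t$ of positive orders, call them *rows* and call their indices *slots*. A *diagram* is a partition of all the slots into blocks, each of which meets at least two rows. Its value is the contraction of $A_1\otimes\dots\otimes A_t$ with one copy of $\kappa_{|b|}$ on each block $b$. Differentiating
$$\mathbb E\prod_ie^{z_i\cdot X-\Lambda(z_i)}=\exp\Big(\Lambda\Big(\sum_iz_i\Big)-\sum_i\Lambda(z_i)\Big)$$
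at zero shows that $\mathbb E\prod_ip_{A_i}$ is the sum of the values of all diagrams. Grouping by connected components shows that the joint cumulant of the $p_{A_i}$ is the sum over connected diagrams. This is the diagram formula of Giraitis & Surgailis (1986).

A *flattening* of a tensor is the matrix obtained by dividing its slots into two nonempty groups. Let $\tau(A)$ be the largest operator norm of a flattening of $A$, with $\tau(A)=0$ for vectors.

**Lemma A.2.** *For every $j\ge2$, $\tau(\kappa_j)\le C_j$.*

*Proof.* Let $A,B$ have positive orders adding up to $j$. By Lemma A.1, $|\mathbb Ep_Ap_B|\le C|A||B|$. The diagram with one block contributes $\langle\kappa_j,A\otimes B\rangle$. In any other diagram every block meets both rows, so its value pairs $A$ and $B$ through a tensor product of flattenings of lower cumulants. By induction this is at most $C|A||B|$ in absolute value. □

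**Lemma A.3.** *Consider a connected diagram with at least three rows and at least two blocks, where all $|A_i|\le1$. Its value is at most $C\max_i\tau(A_i)$ in absolute value. The same holds if some blocks of size two carry the identity matrix instead of $\kappa_2$.*

*Proof.* We first find distinct rows $R,A,R'$ and distinct blocks $b,b'$ such that $b$ meets $R$ and $A$, and $b'$ meets $A$ and $R'$.

By connectedness some row $A$ meets two blocks. If the configuration does not exist with $A$ in the middle, then all blocks through $A$ meet just one other row, the same row $R$ for each. Then $R$ also meets two blocks. If the configuration failed at $R$ too, $\{A,R\}$ would be a connected component, which is impossible.

Order the rows with $R$ first and $A$ second. Insert $b'$ just after $A$, and insert every other block just after the first row it meets. Each block now meets both an earlier and a later row. Orient each slot, viewed as an edge between a row and a block, from its earlier end to its later end.

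Regard each tensor as a linear map from its incoming slots to its outgoing slots. The value of the diagram is the composition of these maps, each tensored with an identity. Every block acts by a flattening, of norm at most $C$ by Lemma A.2. Every row acts with norm at most $1$. The row $A$ has an incoming slot from $b$ and an outgoing slot to $b'$, so it acts with norm at most $\tau(A)$. □

**Corollary A.4.** *For tensors of positive order and norm at most $1$, and $t\ge3$,*
$$\Big|\operatorname{cum}(p_{A_1},\dots,p_{A_t})-\langle\kappa_j,A_1\otimes\dots\otimes A_t\rangle\Big|\le C\max_i\tau(A_i), \tag{7}$$
*where $j$ is the total order. Moreover,*
$$\operatorname{Var}|\nabla p_A|^2\le C\tau(A). \tag{8}$$

*Proof.* Inequality (7) follows from the diagram formula and Lemma A.3.

For (8), we may assume that $A$ is symmetric, since symmetrizing does not increase $\tau$. If its order is $1$, the gradient is constant. For order $j\ge2$, the variance equals $j^4\sum_{i,k}\operatorname{Cov}(p_{A_i}^2,p_{A_k}^2)$, where $A_i$ now denotes a slice. This expands into diagrams on four copies of $A$. The sums over $i$ and $k$ supply identity blocks joining the first pair and the second pair. Only diagrams that connect the two pairs survive in the covariance, and Lemma A.3 applies to each. □

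### A.2. The algorithm

Put $\mathcal H=\bigoplus_{j=1}^r(\mathbb R^D)^{\otimes j}$ and $m=\dim\mathcal H$. Extend $A\mapsto p_A$ linearly to $\mathcal H$, and extend $\tau$ by taking the maximum over homogeneous components. We use three objects.

- The operator $\Sigma$ on $\mathcal H$ is defined by $\langle A,\Sigma B\rangle=\mathbb Ep_Ap_B$. Its norm is at most $C$ by Lemma A.1.
- For $t\ge3$, the symmetric $t$-linear form $\Gamma_t$ on $\mathcal H$ is defined on homogeneous tensors by $\Gamma_t(A_1,\dots,A_t)=\langle\kappa_j,A_1\otimes\dots\otimes A_t\rangle$. By Lemma A.2, its flattenings as an element of $\mathcal H^{\otimes t}$ have norm at most $C_t$.
- The tensor $J(A)$ is the leading rank-one term of a flattening that attains $\tau(A)$, or $0$ if $\tau(A)=0$.

The last definition gives
$$|J(A)|=\tau(A),\qquad\langle A,J(A)\rangle=\tau(A)^2. \tag{9}$$

**Lemma A.5.** *Fix $t\ge3$, $B\ge1$ and $\eta\in(0,1)$. Given a symmetric $\Gamma\in\mathcal H^{\otimes t}$ whose flattenings have norm at most $B$, one can compute in time polynomial in $m$ a list that, with any fixed probability below $1$, comes within $6\eta$ of every vector*
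$$\Gamma(\,\cdot\,,A_2,\dots,A_t),\qquad |A_i|\le1.$$

*Proof.* For $\theta\in\mathcal H^{\otimes(t-2)}$, let $M(\theta)=\Gamma(\cdot,\cdot,\theta)$. This is a symmetric matrix with $|M(\theta)|\le B|\theta|$.

Let $Z$ be standard Gaussian in $\mathcal H^{\otimes(t-2)}$. For a unit vector $A$,
$$\mathbb E|M(Z)A|^2=|\Gamma(A,\cdot,\dots,\cdot)|^2\le B^2.$$
The matrix Gaussian series inequality (Tropp, 2012) therefore gives $\mathbb P(\|M(Z)\|_{\rm op}>\lambda)\le2me^{-\lambda^2/2B^2}$. With $\lambda=B\sqrt{2\log4m}$, the symmetric set $E=\{z:\|M(z)\|_{\rm op}\le\lambda\}$ has Gaussian measure at least $1/2$.

For a symmetric set, $\gamma(E+w)=e^{-|w|^2/2}\int_E\cosh(w\cdot z)\,d\gamma\ge e^{-|w|^2/2}\gamma(E)$. So $\widehat M=(\eta/\lambda)M(Z)$ satisfies, for each fixed $|\theta|\le1$,
$$\mathbb P\big(\|\widehat M-M(\theta)\|_{\rm op}\le\eta\big)=\gamma(E+\lambda\theta/\eta)\ge\tfrac12(4m)^{-B^2/\eta^2}.$$
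The unit ball of $\mathcal H^{\otimes(t-2)}$ has an $(\eta/B)$-net of size at most $(3B/\eta)^{m^{t-2}}$. By a union bound, polynomially many independent draws of $\widehat M$ approximate every $M(\theta)$, $|\theta|\le1$, within $2\eta$.

For each draw, take the span of the eigenvectors whose eigenvalues have modulus at least $3\eta$. If its dimension is at most $B^2/\eta^2$, add to the list an $\eta$-net of its ball of radius $B$.

Now let $\theta=A_3\otimes\dots\otimes A_t$ and consider a draw within $2\eta$ of $M(\theta)$. Weyl's inequality and $|M(\theta)|\le B$ show that it passes the dimension test. The vector $M(\theta)A_2$ has norm at most $B$ and is within $2\eta+3\eta$ of that span. Hence it is within $6\eta$ of the list. □

The algorithm has a parameter $T\ge3$.

**Step 1.** From empirical moments, compute $\widehat\Sigma$ and $\widehat\Gamma_t$, $3\le t\le T$, with Euclidean error at most $1/T$. Compute also a linear map $A\mapsto\hat p_A$ with $\|\hat p_A-p_A\|\le|A|/T$.

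**Step 2.** Apply Lemma A.5 to each $\widehat\Gamma_t$ with $\eta=1/T$. Let $\mathcal L^0$ be the union of the lists, together with $0$. It comes within $7/T$ of every $\Gamma_t(\cdot,A_2,\dots,A_t)$ with $3\le t\le T$ and $|A_i|\le1$.

**Step 3.** Let $\mathcal L^{i+1}$ consist of all
$$A+B,\qquad\lambda A,\qquad\widehat\Sigma A,\qquad J(A),$$
where $A,B\in\mathcal L^i$ and $\lambda$ is rational of height at most $T$. Output $\mathcal L=\{\hat p_A:A\in\mathcal L^T\}$.

After translating by an estimate of the mean, the coordinates of $X$ have bounded moments of each order. Every entry needed in Step 1 is a polynomial in boundedly many moments of order at most $rT$. By Chebyshev's inequality, polynomially many samples suffice. Thus, for fixed $T$, the algorithm is efficient, and the guarantees of Steps 1 and 2 hold with probability at least $0.99$. Call such a run *successful*.

### A.3. Proof of Theorem 2.3

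We show that for some $T$, every successful run has the required property. Otherwise, for each $T$ there are a dimension, a distribution $\nu_T$ satisfying (1), a successful run with lists $\mathcal L_T^i$, and a polynomial $p_T$ of norm at most $1$ for which the property fails.

Fix a nonprincipal ultrafilter on the indices $T$, and take all limits along it. Let $\mathbf H$ be the Hilbert space of bounded sequences $A=(A_T)$, $A_T\in\mathcal H_T$, modulo sequences tending to zero. Its inner product is $\lim\langle A_T,B_T\rangle$. Define $\mathbf P_j$ in the same way from $\mathcal P_j$ and the norm (2).

Our bounds are uniform in the dimension. So $\Sigma$, $\Gamma_t$, $\tau$, the map $A\mapsto p_A$, and multiplication of polynomials all induce continuous maps on these spaces. By Lemma A.1, finitely many elements of $\mathbf P_r$ have a limiting joint law, with convergence in $W_2$ and convergence of all moments.

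**1. Regular tensors generate all polynomials.** Let $\mathbf D\subset\mathbf H$ be the closed span of the bounded sequences of homogeneous tensors having a flattening of rank at most one. Put
$$\mathbf R=\mathbf D^\perp=\{A:\tau(A)=0\},$$
and call its elements *regular*. For $j\le r$, let $\mathbf Q_j$ be the span of the products $p_{A_1}\cdots p_{A_k}$, $k\ge0$, where the $A_i$ are regular and homogeneous of total order at most $j$.

We claim that $\mathbf Q_j$ is dense in $\mathbf P_j$. This is clear for $j=0$. By induction it suffices to approximate $p_A$ for $A$ of order $j$. The regular part of $A$ contributes an element of $\mathbf Q_j$. The rest is a limit of finite sums of tensors $B\otimes B'$, up to permutation of slots, where $B,B'$ have positive order. For these,
$$p_{B\otimes B'}-p_Bp_{B'}\in\mathbf P_{j-1},$$
because the leading terms cancel and Lemma A.1 bounds the norm. The induction hypothesis applies to this difference and to both factors. Continuity of multiplication proves the claim.

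**2. Limiting laws of regular polynomials.** Let $A$ be regular and homogeneous. By (8), $|\nabla p_{A_T}|^2$ converges in $L^2$ to a constant $c_A$. Apply (1) to $\varphi(p_{A_T})$, where $\varphi$ is smooth with compactly supported derivative. The limiting variable $Y$ satisfies
$$\operatorname{Var}\varphi(Y)\le Kc_A\,\mathbb E\varphi'(Y)^2.$$
Hence $Y$ has an exponential moment.

It follows that the limiting joint law of finitely many $p_A$, $A\in\mathbf R$, has an exponential moment and is determined by its cumulants. Its mean is zero and its covariance is given by $\Sigma$. By (7), its cumulants of order $t\ge3$ are given by $\Gamma_t$.

**3. The listed subspace.** Let $\mathbf S_0\subset\mathbf H$ consist of the bounded sequences for which there is a fixed $i$ with $A_T\in\mathcal L_T^i$ for all large $T$. It is a vector space over $\mathbb Q$, so its closure $\mathbf S$ is a closed real subspace. The construction gives
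$$\Sigma\mathbf S\subset\mathbf S,\qquad\Gamma_t(\cdot,A_2,\dots,A_t)\in\mathbf S\quad(t\ge3,\ A_i\in\mathbf H). \tag{10}$$
We claim also that
$$\mathbf S=(\mathbf S\cap\mathbf D)\oplus(\mathbf S\cap\mathbf R). \tag{11}$$

Let $A\in\mathbf S$ be orthogonal to $\mathbf S\cap\mathbf D$, and suppose $\tau(A)>0$. Choose $A'\in\mathbf S_0$ with $|A-A'|<\tau(A)/2$, so that $\tau(A')>|A-A'|$. The sequence $J'=(J(A'_T))$ lies in $\mathbf S\cap\mathbf D$. By (9),
$$\langle A,J'\rangle\ge\tau(A')^2-|A-A'|\,\tau(A')>0.$$
This is a contradiction. So $A$ is regular, which proves (11).

**4. The complement is Gaussian.** Let $\mathbf G$ be the orthogonal complement of $\mathbf S\cap\mathbf R$ in $\mathbf R$. By (11), $\mathbf G\perp\mathbf S$. Take finitely many $U_i\in\mathbf S\cap\mathbf R$ and $G_i\in\mathbf G$.

By part 2 and (10), every limiting cumulant of order at least three that involves some $p_{G_i}$ vanishes. So does every covariance between a $p_{G_i}$ and a $p_{U_k}$. Since cumulants determine the law, the vector $(p_{G_i})_i$ is, in the limit, Gaussian and independent of $(p_{U_i})_i$.

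**5. Conclusion.** By part 1, there are regular $A_1,\dots,A_k$ and a polynomial $h_0$ of degree at most $r$ such that $h_0(p_{A_1},\dots,p_{A_k})$ is at limiting $L^2$ distance less than $\varepsilon/4$ from $(p_T)$. Write $A_i=U_i+G_i$ as in part 4.

Choose a tuple $g$ of linear combinations of the $p_{G_i}$, with limiting covariance equal to the identity, such that $(p_{G_i})_i-Lg\to0$ in $L^2$ for a fixed matrix $L$. This convergence holds in every $L^q$, because all moments are bounded. Take $h$ to be a sufficiently close rational approximation of $(u,g)\mapsto h_0(u+Lg)$. The limiting error in (3) is then below $\varepsilon/2$.

Now choose $s$ larger than $k$, the heights of the coefficients of $h$, and the limiting $L^2$ norms of the $p_{U_i}$. With $h$ and $s$ fixed, replace each $U_i$ by a sufficiently close $U_i'\in\mathbf S_0$, and put $u_i=\hat p_{U'_{i,T}}$. The limiting errors in (3) and (4) are strictly below $\varepsilon$ and $\omega(s)$, and the limiting $L^2$ norms of the $u_i$ are below $s$.

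Thus, for some large $T\ge s$, all the $u_i$ belong to the output list and $p_T$ has the required representation. This contradiction proves the theorem. □

## B. Supplemental materials for Section 3

### B.1. Proof of Theorem 3.1

The inequality of Carbery & Wright (2001) states that a nonzero polynomial $P$ of degree at most $r$ in a standard Gaussian vector $Z$ satisfies
$$\mathbb P\big(|P(Z)|\le t\|P(Z)\|_{L^2}\big)\le C_0rt^{1/r},$$
with $C_0$ absolute. Put $\theta=\varepsilon^{3/2}/8$, and choose $\delta\le\varepsilon/4$ with $C_0r(6\delta/\theta)^{1/r}\le\varepsilon/4$.

Apply Theorem 2.3 with accuracy $\delta\sqrt\varepsilon/2$ and a function $\omega$ specified below. For each admissible $h$, let $m_h(y)=(\mathbb Eh(y,Z)^2)^{1/2}$. Let $\mathcal F$ consist of the sets
$$S=\{x:m_h(u(x))^2\le\theta^2\},$$
over all admissible $h$ and all tuples $u$ of at most $T$ members of $\mathcal L$. There are polynomially many.

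Given $p$, take $s,u,g,h$ from Theorem 2.3. By (4), we can couple $X$ with a pair $(u',Z)$ of law $\operatorname{Law}(u(X))\otimes\gamma$ at $L^2$ distance at most $\omega(s)$ from $(u,g)$. For each $s$, there are finitely many possible $h$, and the laws of $(u',Z)$ form a tight family. So $\omega(s)$ can be fixed in advance to ensure that
$$|h(u,g)-h(u',Z)|\le\delta,\qquad|m_h(u)-m_h(u')|\le\theta/2$$
outside an event of probability $\varepsilon/4$. By (3), also $|p-h(u,g)|\le\delta$ outside an event of probability $\varepsilon/4$. Discard both events.

If $|p(X)|\le\delta$ and $X\notin S$, then $m_h(u')\ge\theta/2$ and $|h(u',Z)|\le3\delta$. Conditioning on $u'$, the Carbery–Wright inequality bounds the probability of this by $\varepsilon/4$.

If $X\in S$ and $|p(X)|>\varepsilon$, then $m_h(u')\le2\theta$ and $|h(u',Z)|>\varepsilon/2$. This has probability at most $16\theta^2/\varepsilon^2=\varepsilon/4$. Both bounds in (5) follow. □

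### B.2. Proofs of Theorem 3.3 and Corollary 3.4

Let $\eta>0$ be a small constant depending on $r,K$. Apply Theorem 3.1 with $2\varepsilon+K\varepsilon^{1/K}\le\eta$, and condition on its success. By Definition 3.2(ii), every skeleton $V$ has some $S\in\mathcal F$ with
$$\nu(S\triangle V)\le\eta. \tag{12}$$
We show how to compute $I_V$ from such an $S$.

With probability at least $0.99$, the empirical version of (2) on polynomially many samples is within a factor of two of the true norm. We use this computable norm from now on, which changes only constants. By Definition 3.2(iii), the form $Q_V(q)=\mathbb E[q^2\mathbf 1_V]$ on $\mathcal P_r$ has kernel $I_V$, and its other eigenvalues are at least a known constant $\lambda>0$.

Let $\widehat{\mathbb E}$ be the average over a fresh sample, and put $\widehat Q(q)=\widehat{\mathbb E}[q^2\mathbf 1_S]$. For a fixed pair $(S,V)$ satisfying (12), polynomially many samples ensure that, with failure probability at most $1/(100|\mathcal F|)$, all $q\in\mathcal P_r$ satisfy
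$$\widehat{\mathbb E}q^4\le C\|q\|^4,\qquad\widehat{\mathbb E}\mathbf 1_{S\setminus V}\le2\eta,\qquad|\widehat Q(q)-Q_V(q)|\le C\sqrt\eta\,\|q\|^2. \tag{13}$$
Indeed, the population versions follow from Lemma A.1, (12) and Cauchy–Schwarz. To pass to the sample, expand in an orthonormal basis and apply Chebyshev's inequality to the polynomially many resulting averages, each of bounded variance.

Let $F$ be the span of the eigenvectors of $\widehat Q$ with eigenvalue above $\lambda/2$. For small $\eta$, Weyl's inequality gives $\dim F=\operatorname{codim}I_V$, and (13) gives $F\cap I_V=0$. Hence $\mathcal P_r=F\oplus I_V$. For each member $b$ of a basis of $\mathcal P_r$, solve the linear program
$$\min_{d\in F}\ \widehat{\mathbb E}\big[|b-d|\mathbf 1_S\big]. \tag{14}$$

Let $d_b\in F$ be the element with $b-d_b\in I_V$. We claim that it is the unique minimizer. Since $b-d_b$ vanishes on $V$, replacing $d_b$ by $d_b+e$, with $0\ne e\in F$, increases the objective by at least
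$$\widehat{\mathbb E}[|e|\mathbf 1_S]-2\,\widehat{\mathbb E}[|e|\mathbf 1_{S\setminus V}].$$
Hölder's inequality and (13) give
$$\widehat{\mathbb E}[|e|\mathbf 1_S]\ge\frac{\widehat Q(e)^{3/2}}{(\widehat{\mathbb E}e^4)^{1/2}}\ge c\lambda^{3/2}\|e\|,\qquad\widehat{\mathbb E}[|e|\mathbf 1_{S\setminus V}]\le C\sqrt\eta\,\|e\|.$$
The increase is positive for small $\eta$, which proves the claim. The residuals $b-d_b$ therefore span exactly $I_V$.

Run this procedure for every $S\in\mathcal F$. It does not depend on $V$, and it returns $I_V$ with probability above $1/2$ whenever (12) holds. So each $S$ satisfies (12) for at most one skeleton, and there are at most $|\mathcal F|$ skeletons. A union bound shows that all are recovered with probability at least $0.99$.

Finally, discard each subspace whose zero set contains less than a fraction $1/(2K)$ of another fresh sample. By Hoeffding's inequality, with probability at least $0.99$ this keeps every skeleton and removes every zero set of mass below $1/(4K)$. This proves Theorem 3.3.

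For Corollary 3.4, a polynomial on a connected real analytic cell either vanishes identically or vanishes on a set of volume zero. Thus each algebraic set either contains $C$ or is $\nu_C$-null. The label is therefore almost everywhere constant on $C$, and it records which skeletons contain $C$. □

## C. Supplemental materials for Section 4

We prove Theorem 4.1. The law of $X$ satisfies (1) with constant $K^2$. Constants below depend only on $r$ and $K$.

### C.1. The hypersurfaces are skeletons

**Lemma C.1.** *Each $V_i=\{\Psi_i=0\}$ is an $(r,K')$-skeleton, where $K'=K'(r,K)$. The space $I_{V_i}$ consists of the multiples of $\Psi_i$ in $\mathcal P_r$.*

*Proof.* We have $\Psi_i(X)=H_i$ and $\|\Psi_i\|\le C$. So $\nu(V_i)=1/2$, and a constant multiple of $\Psi_i$ satisfies Definition 3.2(ii).

Let $q\in\mathcal P_r$ and $\eta=\|q\mathbf 1_{V_i}\|_{L^2(\nu)}$. Write
$$q(\Phi(y))=y_i\,\alpha(y)+\beta(y),$$
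where $\beta$ does not involve $y_i$. Independence gives $\mathbb E\beta(H)^2=2\eta^2$.

We first bound the derivatives of $\beta$. Univariate polynomials $f$ of degree at most $r^2$ satisfy $\mathbb Ef'(H_1)^2\le C\operatorname{Var}f(H_1)$, by equivalence of norms on polynomials modulo constants. Let $\operatorname{Var}_k$ denote variance in the $k$-th coordinate. Each term in the Hoeffding decomposition of $\beta(H)$ involves at most $r^2$ coordinates, so
$$\mathbb E|\nabla\beta(H)|^2\le C\sum_k\mathbb E\operatorname{Var}_k\beta(H)\le Cr^2\,\mathbb E\beta(H)^2.$$
Iterating gives $\mathbb E|\nabla^j\beta(H)|^2\le C\eta^2$ for every $j$.

By the chain rule, each derivative tensor of $\beta\circ\Psi$ is a bounded sum of derivative tensors of $\beta$, acted on by tensor products of the maps $v\mapsto\nabla^l(v\cdot\Psi)$. These maps have norm at most $K$ on the support of $\nu$. Therefore
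$$q=\Psi_i\tilde\alpha+\tilde\beta,\qquad\|\tilde\beta\|\le C\eta, \tag{15}$$
where $\tilde\alpha=\alpha\circ\Psi$ and $\tilde\beta=\beta\circ\Psi$ have bounded degree.

It remains to reduce the degree of $\Psi_i\tilde\alpha$ to $r$. Let $A$ and $B$ be the symmetric leading tensors of $\tilde\alpha$ and $\Psi_i$, of orders $k$ and $d_i$. Bombieri's inequality (Beauzamy et al., 1990) states that
$$|\operatorname{sym}(A\otimes B)|\ge\binom{k+d_i}{k}^{-1/2}|A||B|.$$
If $k+d_i>r$, the terms of degree $k+d_i$ in (15) cancel, and $\tilde\beta$ has no terms of higher degree. So $|\operatorname{sym}(A\otimes B)|\le\|\tilde\beta\|$. Since $|B|\ge c$, we get $|A|\le C\eta$.

Replace $\tilde\alpha$ by $\tilde\alpha-p_A$ and $\tilde\beta$ by $\tilde\beta+\Psi_ip_A$. This lowers the degree of $\tilde\alpha$ and, by Lemma A.1, preserves (15) with a larger constant. After boundedly many steps, $\Psi_i\tilde\alpha\in\mathcal P_r$. This proves Definition 3.2(iii). Taking $\eta=0$ identifies $I_{V_i}$ and completes (i). □

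### C.2. Selecting the latent coordinates

Run Theorem 3.3 with constant $\max(K',K^2)$. From each nonzero listed subspace, take a nonzero element of least degree. By Lemma C.1, these candidates include a scalar multiple of every $\Psi_i$.

Draw a fresh sample, and let $Z_f$ be the set of sample points at which the candidate $f$ vanishes. Keep $f$ if:

1. $Z_f$ contains between $40\%$ and $60\%$ of the sample;
2. every polynomial of degree at most $r^3$ that vanishes on $Z_f$ is a multiple of $f$.

The second test is linear algebra in polynomial dimension. With high probability, the empirical fractions in the first test are within $0.05$ of the true masses for all candidates.

*Every $\Psi_i$ is kept.* It passes the first test. Suppose that $q$ has degree at most $r^3$ and is not a multiple of $\Psi_i$. Then $q\circ\Phi$ has a monomial that omits $y_i$ and involves at most $r^4$ variables. With probability at least $2^{-r^4-1}$, a new sample has $H_i=0$ and all those variables positive. On that event, $q(X)\ne0$ almost surely.

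Consequently, until the space of polynomials vanishing on $Z_{\Psi_i}$ consists only of multiples of $\Psi_i$, each new sample lowers its dimension with probability at least $2^{-r^4-1}$. Polynomially many samples therefore suffice for all $i$, with high probability.

*Nothing else is kept.* Suppose that $f$ is kept, and put $F=f\circ\Phi$, which has degree at most $r^2$. Almost surely, each sample with $F(H)=0$ lies in a coordinate face on which $F$ vanishes identically. Every monomial of $F$ then vanishes at that sample.

Let $M$ be the product of the distinct variables in one monomial of $F$. Then $M\circ\Psi$ has degree at most $r^3$ and vanishes on $Z_f$. By the second test, $F$ divides $M$. So $F$ is a scalar times a product of $j$ distinct variables, and its zero set has mass $1-2^{-j}$. The first test forces $j=1$.

After removing scalar duplicates, exactly one multiple of each $\Psi_i$ remains. Rescale each to have empirical mean $1/4=\mathbb EH_i$. Hoeffding's inequality gives $|c_i-1|\le D^{-a}$ for all $i$ with polynomially many samples. The sample sizes can be chosen so that the steps of this subsection fail with total probability at most $0.1$.

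The recovered coordinates that vanish at a data point identify its cell, and the number that do not vanish is the dimension of that cell. □
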